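# Limits on quantum learning advantages from precomputed entanglement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Deng showed that one layer of quantum gates, acting on precomputed Bell pairs, gives a noise-robust linear advantage in sequence translation. We ask how much more a better precomputed state could give. The state is arbitrary, so it may hold exponentially many parameters and be protected by any error-correcting code. We prove two limits that hold for every constant-depth quantum model on $n$ uniformly random input bits. First, whenever the quantum model solves a task, a polynomial-size classical circuit achieves score $2^{-\varepsilon n}$, for any fixed $\varepsilon>0$. Second, under any constant readout noise, a classical model with $2^{o(n)}$ parameter bits matches the quantum score up to $o(1)$. Without noise, $2^{\Omega(n)}$ bits can be necessary, so the noise threshold for this exponential advantage is zero. At small noise rate $p$, an advantage of $n^{\Omega(1/p)}$ survives. Both limits use only the no-signaling principle.

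## I. Introduction

Shallow quantum circuits are one of the few settings in which quantum advantage can be proved without conjectures [1, 2]. Zhao and Deng [3] recently gave a very simple example for machine learning. Their model applies one layer of input-controlled two-qubit gates to a state prepared in advance. With Bell pairs as that state, it solves a translation task on random inputs, even under constant noise. Classical sequence models need size $\Omega(n)$ to reach a score of $2^{-o(n)}$.

The model charges nothing for preparing its initial state, so that state acts as quantum advice. For Boolean functions, such advice can be replaced by polynomially many classical bits if computation is free [4]. For relations, such as translation rules, it cannot. The hidden matching problem gives an unconditional exponential separation [5, 6], and a separation of this kind has been demonstrated on hardware [7]. One might therefore hope to keep the architecture of Ref. [3], replace the Bell pairs by a complex and well-protected state, and obtain a noise-robust exponential advantage.

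In this work, we show that no state achieves this. At the score $2^{-o(n)}$ used in Ref. [3], no superpolynomial lower bound is possible, with or without noise. At constant score, the same architecture does have an exponential advantage, but every constant noise rate reduces it to $2^{o(n)}$.

These results differ from earlier ones in three ways. First, known simulations of noisy circuits rely on anticoncentration [8], on one-dimensional geometry [9, 10], or on noise accumulating over many layers [11]. We assume none of these, and a single layer of arbitrarily weak noise suffices. Second, we allow every initial state, and in that generality we know of no earlier upper bound below $2^{\Omega(n)}$. Third, work on shallow circuits with quantum advice has mostly compared them with restricted classical circuits [12, 13], or used no-signaling to limit restricted post-processing [14]. Our bounds cover every translation rule.

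Our proof centers on a Markov chain that moves one stored input-output pair to a pair with the requested input. The chain uses a constant number of parallel rounds and discards a few random positions in each. An entropy argument shows that discarding these positions makes the output stable under perturbations, and hence of low degree.

## II. Results

### A. Framework and models

A translation task is a rule $R:\{0,1\}^n\times\{0,1\}^n\to\{0,1\}$. A model $\mathcal M$ is a stochastic map from inputs to outputs. As in Ref. [3], its score is $S(\mathcal M)=\Pr[R(x,\mathcal M(x))=1]$ for uniformly random $x$.

We call $\mathcal M$ *$k$-local* if there are sets $\Lambda_1,\dots,\Lambda_n\subseteq[n]$ with two properties:

1. Each set has at most $k$ elements, and each $j\in[n]$ lies in at least one and at most $k$ sets.
2. Flipping $x_i$ never changes the joint law of the outputs outside $\Lambda_i$.

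The model of Ref. [3] is 2-local for every initial state. More generally, take a constant-depth circuit of bounded-size gates that reads each input bit a bounded number of times. It is $O(1)$-local for every input-independent initial state, on any number of qubits and with any connectivity.

We write $\mathcal M^p$ for $\mathcal M$ followed by independent flips of the output bits with probability $p\le1/2$. The depolarization noise of Ref. [3] produces such flips after the last gates. Its earlier occurrences can be absorbed into $\mathcal M$.

A *classical architecture of parameter size $d$* is a family of at most $2^d$ models, fixed before the task is chosen. Any neural network whose weights fit in $d$ bits is an example. Ref. [3] instead counts the bits carried between time steps, which never need to exceed $O(n)$. That count leaves the update rule free, so it cannot detect the complexity of the initial state. Circuit size bounds both measures, up to a logarithmic factor.

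Finally, a map on $N$ bits is *$D$-simple* if each output bit is the sign of a polynomial of degree at most $D$, with integer coefficients of magnitude at most $(2N)^D$. For fixed $D$, each such bit has a polynomial-size circuit.

### B. A polynomial limit without noise

**Theorem 1 (Polynomial-size imitation).** *For every $k$ and $\varepsilon>0$, there is a $D$ such that the following holds for all large $n$ and every $k$-local model $\mathcal M_Q$.*

*(a) There is a random $D$-simple map $F$, independent of $x$, such that $(x,F(x))$ and $(x,\mathcal M_Q(x))$ have a coupling with expected Hamming distance at most $\varepsilon n$.*

*(b) For every task with $S(\mathcal M_Q)\ge1/2$, some randomized classical circuit of size at most $n^D$ has score at least $2^{-\varepsilon n}$.*

The coupling in (a) is between the joint laws and may change both inputs and outputs. Letting $\varepsilon$ decrease slowly in (b) shows that any superpolynomial size budget suffices for score $2^{-o(n)}$. Thus the $\Omega(n)$ in Theorems 1 and 2 of Ref. [3] cannot be made superpolynomial by any choice of task, state, or constant depth.

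Part (a) also applies to optimization. Consider a fixed bounded-degree constraint graph whose signs are the random input. On average, a constant-depth quantum circuit satisfies at most $O(\varepsilon n)$ more constraints than some $D$-simple map chosen for that graph. This holds for every initial state that is independent of the signs.

### C. No exponential advantage with noise

**Theorem 2 (Subexponential simulation).** *Fix $k$, $p\in(0,1/2]$, and $\varepsilon>0$. For all large $n$, there is a classical architecture of parameter size at most $2^{\varepsilon n}$ with the following property. For every $k$-local $\mathcal M_Q$, a mixture of its members reproduces the law of $(x,\mathcal M_Q^p(x))$ within total variation distance $\varepsilon$. In particular, for every task, some member $\mathcal M_C$ has*
$$S(\mathcal M_C)\ge S(\mathcal M_Q^p)-\varepsilon .$$

The initial state may lie in any quantum code, and the rule $R$ may contain any decoder. Neither restores an advantage of $2^{\Omega(n)}$. The theorem bounds the parameter size of the classical model and does not bound its running time.

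### D. Advantages that remain

The next result shows that Theorem 2 needs noise, and that its bound cannot be replaced by a polynomial of degree independent of $p$.

**Theorem 3 (Lower bounds).** *There is a constant $c>0$ with the following property. Let $d=2^{cn}$ if $p=0$, and let $d=n^{1/(100p)}$ for fixed $0<p\le1/100$. For all large even $n$ and every classical architecture of parameter size $d$, there are a task and an initial state such that the one-layer model of Ref. [3], with one shared Clifford gate rule, has $S(\mathcal M_Q^p)\ge0.9$. Every member of the classical architecture has score below $0.1$.*

The construction uses the hidden matching relation of Refs. [5, 6]. A precomputed GHZ state, used much as in Ref. [12], reduces its measurement to one layer.

## III. Discussion

For shallow models on random inputs, an exponential advantage from precomputed entanglement exists exactly when the readout noise rate is zero. Fault-tolerant constructions such as Ref. [2] lie outside our hypotheses, because one input bit controls a whole code block of growing size. In our setting, noise hides every trace of a given input bit with constant probability.

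Three questions remain. First, there is a large gap between $n^{\Omega(1/p)}$ and $2^{o(n)}$, and we do not exclude a noisy advantage such as $2^{\sqrt n}$. Second, our degree $D$ grows very quickly as $\varepsilon\to0$, and we do not know whether a fixed polynomial suffices in Theorem 1(b). Third, our classical parameters are chosen with full knowledge of the quantum model, and we do not address how to learn them.

## IV. Methods

### A. Imitation by resampling

Secret sharing turns a $k$-local model into a distribution on $n$ sites in which each input bit is independent of all other sites. Resampling a site given the others therefore lets us choose its input bit freely. We resample a small fraction of the sites in parallel, for a constant number of rounds.

The error of a parallel round is controlled as in the pinning lemma [15] and in parallel sampling [16]. We use the conditional laws of the *current* distribution of the chain, so errors add without being amplified. Two runs with nearby random seeds differ by a string of low entropy, which has little effect on conditional laws after a fresh random erasure. The output is therefore noise stable, and a standard Fourier argument [17] makes it a threshold of a low-degree polynomial.

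### B. Simulation under noise

We split the distribution into components that satisfy approximate tensorization of entropy [18]. The component label reveals little about the input. This step is in the spirit of Austin's decomposition [19] and uses a convex envelope, as in Ref. [20].

The resampling chain places each component within relative entropy $\eta n$ of a distribution with a polynomial-size description. To remove this remaining error, we show that noise has few large singular values on each component. This is an entropic version of an argument of Arora, Barak, and Steurer [21]. Finally, soft covering [22] shows that a subexponential list of components serves almost all inputs.

# Supplementary Materials

## S1. Preliminaries

### A. Notation and standard facts

Let $A=\{0,1\}^b$ with bitwise addition, and let $\ell=\ln|A|$. Entropies are in nats. For $z\in A^n$, let $|z|$ be the number of nonzero sites. The Wasserstein distance $W(\mu,\nu)$ is the minimum of $\mathbb E|Z+Z'|$ over couplings of $\mu$ and $\nu$.

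We write $z^E$ for $z$ with the sites in $E$ erased, that is, set to zero, and $\mu^E$ for the resulting law. The random set $E(s)$ contains each site independently with probability $1-e^{-s}$. A union of independent copies of $E(s)$ and $E(s')$ is a copy of $E(s+s')$. We often use $u/2\le1-e^{-u}\le u$ for $u\in[0,1]$.

**(F1)** The binary entropy of $r$ is at most $2\sqrt r$. Hence every random $\Delta\in A^n$ satisfies
$$H(\Delta)\le(2+\ell)\sum_i\sqrt{\Pr[\Delta_i\ne0]}\le(2+\ell)\sqrt{n\,\mathbb E|\Delta|}.$$
Replacing $Z$ by $Z+\Delta$ changes $H(Z^E)$ by at most $H(\Delta)$. The same holds for $I(\lambda;Z^E)$, for any random variable $\lambda$.

**(F2)** For any set function $f$,
$$-\frac{d}{ds}\mathbb Ef(E(s))=e^{-s}\sum_i\mathbb E\big[f(E(s)\setminus i)-f(E(s)\cup i)\big].$$

**(F3)** Suppose $W(\mu,\nu)\le\eta n$ with $\eta\le1/2$. Let $\pi$ be the law of independent bit flips of rate $\eta$. Then
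$$\mathrm{KL}(\mu\|\nu*\pi)\le bn\eta\,(2+\ln(1/\eta)).$$
Indeed, take $Z\sim\nu$ and $Z+\Delta\sim\mu$ optimally coupled. Data processing applied to $(Z,\Delta)$ bounds the left side by $\mathbb E\ln(1/\pi(\Delta))$.

For $C\ge1$, a distribution $\nu$ satisfies *approximate tensorization*, written $\mathrm{AT}(C)$ [18], if all $\mu\ll\nu$ obey
$$\mathrm{KL}(\mu\|\nu)\le C\sum_i\big[\mathrm{KL}(\mu\|\nu)-\mathrm{KL}(\mu^{\{i\}}\|\nu^{\{i\}})\big].$$

**(F4)** Product distributions are $\mathrm{AT}(1)$. If $\nu$ is $\mathrm{AT}(C)$ on $n$ sites, then $W(\mu,\nu)\le\sqrt{Cn\,\mathrm{KL}(\mu\|\nu)}$. For products this is Marton's inequality. In general it follows from the Herbst argument and the Bobkov–Götze theorem [23].

**Lemma 1 (Contraction under erasure).** *If $\nu$ is $\mathrm{AT}(C)$, then so is every $\nu^E$. Moreover, for $\mu\ll\nu$,*
$$\mathbb E\,\mathrm{KL}(\mu^{E(s)}\|\nu^{E(s)})\le e^{-s/C}\,\mathrm{KL}(\mu\|\nu).$$

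*Proof.* Extend any $\mu'\ll\nu^E$ to a law $\tilde\mu$ by filling in the sites of $E$ with the conditional law of $\nu$. Then $\mathrm{KL}(\tilde\mu\|\nu)=\mathrm{KL}(\mu'\|\nu^E)$. Data processing gives $\mathrm{KL}(\tilde\mu^{\{i\}}\|\nu^{\{i\}})\ge\mathrm{KL}(\mu'^{\{i\}}\|\nu^{E\cup i})$. The inequality for $\tilde\mu$ therefore implies the one for $\mu'$.

Let $\phi(s)$ be the left side of the display. By (F2) and the first claim, $-\phi'\ge\phi/C$. ∎

### B. From local models to boxes

Write $X_i$ for the first bit of $Z_i$. A *box* is a law on $A^n$ under which each $X_i$ is uniform and independent of $(Z_j)_{j\ne i}$. Let $\mathcal N_\delta$ be the channel that replaces each site, independently with probability $\delta$, by a uniform symbol.

**Lemma 2 (Reduction to boxes).** *Let $\mathcal M$ be $k$-local and let $b=k+1$. There are a box $P$ and a linear map $\mathrm{dec}(Z)=(X,Y)$ with the following properties.*

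*(a) For $Z\sim P$, $\mathrm{dec}(Z)$ has the law of $(x,\mathcal M(x))$. Each $Y_j$ is a parity of at most $k$ bits, and each site affects at most $b$ bits of $\mathrm{dec}(Z)$.*

*(b) For $p\in(0,1/2]$, there are $\delta=\delta(k,p)\in(0,1)$ and an independent random string $e$ such that, for $Z\sim\mathcal N_\delta P$, the pair $(X,Y+e)$ has the law of $(x,\mathcal M^p(x))$.*

*The map $\mathrm{dec}$ and the law of $e$ depend only on $k$, $p$, and the sets $\Lambda_i$.*

*Proof.* Split each output $y_j$ into uniformly random shares with parity $y_j$, one for each $i$ with $j\in\Lambda_i$. Site $i$ holds $x_i$ and its shares, padded with uniform bits. The map $\mathrm{dec}$ adds up the shares.

Once site $i$ is removed, the remaining shares of each $y_j$ with $j\in\Lambda_i$ are independent uniform bits. The law of the other outputs does not depend on $x_i$. Hence $P$ is a box, and (a) holds.

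In a box, the bits $(X_i)_{i\in E}$ are uniform and independent of the sites outside $E$. So $\mathcal N_\delta P$ is also obtained by randomizing only the last $k$ bits of each affected site. This adds $\sum_ie_i$ to $Y$, where the $e_i$ are independent, and $e_i$ is uniform on $\{0,1\}^{\Lambda_i}$ with probability $\delta$ and zero otherwise.

Define $p'\in(0,1/2]$ by $(1-2p')^k=1-2p$, and put $\delta=p'^k$. Flips of rate $p$ are a sum of independent flips of rate $p'$ on each $\Lambda_i$, plus further independent flips at positions covered fewer than $k$ times. The law of the flips on $\Lambda_i$ dominates $\delta$ times the uniform law, so it equals $\delta\cdot\text{uniform}+(1-\delta)\pi_i$ for some law $\pi_i$. This is the law of $e_i+e_i'$ with an independent $e_i'\sim\pi_i$. Take $e$ to be the sum of the $e_i'$ and the further flips. ∎

## S2. Polynomial-size imitation

### A. The resampling process

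Fix $\alpha,\omega\in(0,1)$ and $T\ge2$, and put $L=T/\alpha$ and $a_+=\omega/L$. For $0<a_-<a_+$, let the step size $a$ have density $c_0/a^2$ on $[a_-,a_+]$. Its mean is $\bar a=c_0\ln(a_+/a_-)$. This mean is continuous in $a_-$ and vanishes as $a_-\to0$. We can therefore take $a_-$ arbitrarily small with $\tau=\alpha/\bar a$ an integer.

A *schedule* consists of $\tau$ independent rounds. Round $t=0,\dots,\tau-1$ draws a step size $a$ and then independent sets $G_t\sim E(a)$ and $B_t\sim E((L-1)a)$. Put $K_t=\bigcup_{t'<t}G_{t'}$. Then
$$\mathbb E|K_\tau|\le\alpha n,\qquad\sum_t\mathbb E|B_t|\le Tn. \tag{1}$$

Fix a schedule and any law $P$ on $A^n$. Draw $Z_0\sim P$ and independent uniform seeds $U_{t,i}\in[0,1]$. Let $\Phi(q,U)$ denote inverse-transform sampling from a law $q$ on $A$, with the symbols in lexicographic order. Define
$$V_t=Z_t^{G_t\cup B_t},\qquad q_{t,i}=\mathrm{law}(Z_{t,i}\mid V_t),$$
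$$Z_{t+1,i}=\begin{cases}\Phi(q_{t,i},U_{t,i}),&i\in B_t\setminus G_t,\\V_{t,i},&\text{otherwise.}\end{cases}$$
The sites in $K_t$ are zero from time $t$ on.

Below, laws and entropies refer to a fixed schedule. The symbol $\mathbb E$ also averages over the schedule and over independent copies of $a$ and $E(s)$. The law of $(Z_0,Z_t)$ depends only on the rounds before $t$. Put
$$H_t(s)=\mathbb EH\big(Z_t^{E(s)}\big),\qquad h_t(s)=\sum_i\mathbb EH\big(Z_{t,i}\mid Z_t^{E(s)\cup i}\big).$$
The function $h_t$ is nondecreasing with values in $[0,n\ell]$, and $-H_t'=e^{-s}h_t$ by (F2). All constants in this section are independent of $n$ and $P$.

### B. Three properties of the process

**Lemma 3 (Small drift).** *Let $\kappa>0$. If $a_-$ is small enough, then the laws of $Z_t^{G_t}$ and $Z_{t+1}$ have couplings whose differences $\Delta_t$ satisfy*
$$\sum_t\mathbb E\big[H(\Delta_t)+|\Delta_t|\big]\le\kappa n.$$
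*Consequently, for each $t$, the process can be coupled with some $\tilde Z\sim P$ so that $\Delta=Z_t+\tilde Z^{K_t}$ satisfies $\mathbb E[H(\Delta)+|\Delta|]\le\kappa n$.*

*Proof.* Given $V_t$, the law of $Z_{t+1}$ on $B_t\setminus G_t$ is the product of the marginals of the law of $Z_t$ there. The relative entropy of the joint law from this product, averaged over $V_t$, is
$$\sum_{i\in B_t\setminus G_t}H(Z_{t,i}\mid V_t)-\big[H(Z_t^{G_t})-H(V_t)\big].$$
For a given step size $a$, its expectation is
$$\int_a^{La}e^{-s}\big[h_t(La)-h_t(s)\big]ds\le La\,\big[h_t(La)-h_t(a)\big].$$
The density of $a$ makes this quantity telescope:
$$\mathbb E\,a\big[h_t(La)-h_t(a)\big]=c_0\int_{a_-}^{a_+}\big[h_t(La)-h_t(a)\big]\frac{da}a\le c_0\,n\ell\ln L .$$
The total over all rounds is thus at most $Tn\theta^2$, where $\theta^2=\ell\ln L/\ln(a_+/a_-)$.

Couple the two laws given $V_t$, using (F4) on the sites of $B_t\setminus G_t$. Cauchy–Schwarz and (1) give $\sum_t\mathbb E|\Delta_t|\le Tn\theta$. Since $\Delta_t$ is supported on $B_t$, (F1) and Cauchy–Schwarz give $\sum_t\mathbb EH(\Delta_t)\le(2+\ell)Tn\sqrt\theta$. Finally, $\theta\to0$ as $a_-\to0$.

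For the last claim, glue these couplings in sequence and attach the actual process along $Z_t$. The difference is a sum of partly erased copies of $\Delta_0,\dots,\Delta_{t-1}$. ∎

From now on, $a_-$ is chosen as in Lemma 3. Note that $\tilde Z$ is in general different from $Z_0$.

**Lemma 4 (Low degree).** *For every $\eta>0$, there are $r$ and $D$ such that the following holds for each $t\le\tau$. For each schedule and each value of $Z_0$, one can choose a $D$-simple function of the first $r$ binary digits of the seeds, so that its distance from $Z_t$ has overall expectation at most $\eta n$.*

*Proof.* Let $\gamma>0$ be small and $r=\lceil\log_2(1/\gamma)\rceil$. Obtain $U'_{t,i}$ from $U_{t,i}$ by resampling each of the first $r$ digits with probability $\gamma$, and resampling all later digits. Then $\mathbb E|U_{t,i}-U'_{t,i}|\le2\gamma$. A fixed threshold therefore separates the two seeds with probability at most $4\sqrt\gamma$. For any laws $q,q'$, it follows that
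$$\Pr[\Phi(q,U)\ne\Phi(q',U')]\le|A|\big(\|q-q'\|_1+4\sqrt\gamma\big). \tag{2}$$

Run the process with both sets of seeds, using the same schedule and the same $Z_0$. The pair $(Z_t,Z_t')$ is exchangeable. Put $\Gamma=Z_t+Z_t'$ and $\rho_t=\mathbb E|\Gamma|/n$.

The pairs $(V_t,\Gamma)$ and $(V_t',\Gamma)$ determine each other. So $\mathrm{law}(Z_{t,i}\mid V_t,\Gamma)$ equals $\mathrm{law}(Z'_{t,i}\mid V_t',\Gamma)$ whenever $\Gamma_i=0$. Pinsker's inequality, applied once to each run, gives for a fixed schedule
$$\mathbb E\|q_{t,i}-q'_{t,i}\|_1\le2\Pr[\Gamma_i\ne0]+2\sqrt{2I(Z_{t,i};\Gamma\mid V_t)}. \tag{3}$$

Let $J(s)=\sum_i\mathbb EI(Z_{t,i};\Gamma\mid Z_t^{E(s)\cup i})$. By (F2) and (F1),
$$\int_0^\infty e^{-s}J(s)\,ds=\mathbb EI(Z_t;\Gamma)\le(2+\ell)n\sqrt{\rho_t}.$$
The sets of round $t$ are independent of $(Z_t,Z_t')$. The mutual informations in (3), summed over $i\in B_t\setminus G_t$, therefore have expectation at most $\mathbb EJ(La)$. Since $La$ has a bounded density supported in $[0,1]$, this is $O(n\sqrt{\rho_t})$.

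Combining (2), (3), and Cauchy–Schwarz yields $\rho_{t+1}=O(\rho_t^{1/4}+\sqrt\gamma)$. As $\rho_0=0$ and $\tau$ is fixed, every $\rho_t$ tends to zero with $\gamma$, uniformly in $n$ and $P$.

Now fix the schedule and $Z_0$, and view one bit of $Z_t$ as a $\pm1$-valued function $f$ of all the seed digits. Put $D=\lceil1/\gamma\rceil$. Our resampling damps a Fourier character by a factor of at least two if it has degree above $D$ or involves a digit beyond the $r$th. These characters thus have total Fourier weight at most $4\Pr[f(U)\ne f(U')]$.

Drop them, and round the other coefficients to multiples of $(2N)^{-D}$, where $N=\tau rn$. Rounding adds at most $2^{-D}$ to the squared $L^2$ error. The sign of the result differs from $f$ with probability at most that squared error. Summing over bits and averaging bounds the expected distance by $bn(4\rho_t+2^{-D})$. This is at most $\eta n$ for small $\gamma$. ∎

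Call $(t,i)$ an *update* if $i\in B_t\setminus K_{t+1}$. An update *fails* if $X_{t+1,i}$ differs from the first binary digit of $U_{t,i}$.

**Lemma 5 (Control of the inputs).** *If $P$ is a box, the expected number of failed updates is at most $n\sqrt{TL\kappa}$.*

*Proof.* Define
$$\sigma_t(s)=\mathbb E\sum_{i\notin K_t}\Big[\ln2-H\big(X_{t,i}\mid Z_t^{E(s)\cup i}\big)\Big],\qquad\Psi_t=\int_0^\infty e^{-s}\sigma_t(s)\,ds .$$
The function $\sigma_t$ is nonnegative and nonincreasing, and $\Psi_0=0$ because $P$ is a box. Ordering the sites by independent exponential clocks gives
$$\Psi_t=\mathbb E\sum_{i\notin K_t}\big[\ln2-H(X_{t,i}\mid\text{sites after }i)\big].$$

For a fixed order, conditioning on a variable $\Delta$ increases this sum by an amount in $[0,H(\Delta)]$, by the chain rule. Given $\Delta$, the sum is the same for $Z$ and $Z+\Delta$. Passing from $Z_t^{G_t}$ to $Z_{t+1}$ therefore changes it by at most $H(\Delta_t)$.

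Erasing $G_t\sim E(a)$ and dropping those sites from the sum replaces $\Psi_t$ by $\int_a^\infty e^{-s}\sigma_t(s)\,ds$. Hence
$$\Psi_{t+1}\le\Psi_t-\tfrac12\mathbb E\big[a\,\sigma_t(La)\big]+\mathbb EH(\Delta_t).$$
Since $\Psi_\tau\ge0$, we obtain $\sum_t\mathbb E[La\,\sigma_t(La)]\le2L\kappa n$. This bounds the expected sum of $\ln2-H(X_{t,i}\mid V_t)$ over all updates.

Given $V_t$, an update fails with probability $|\Pr[X_{t,i}=0\mid V_t]-1/2|$. Pinsker's inequality, Cauchy–Schwarz, and (1) finish the proof. ∎

### C. Proof of Theorem 1

Run the process on the box $P$ of Lemma 2. For each site that is updated and lies outside $K_\tau$, let $x_i$ be the first digit of the seed used in its last update. For every other site, let $x_i$ be a fresh uniform bit. Then $x$ is uniform and independent of the schedule, of $Z_0$, and of all remaining digits.

A site lies in none of the sets $B_t$ with probability $(\mathbb Ee^{-(L-1)a})^\tau\le e^{-T/4}$. By (1) and Lemma 5, the expected distance between $x$ and $X_\tau$ is at most $n(\alpha+e^{-T/4}+\sqrt{TL\kappa})$.

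Replace $Z_\tau$ by the function from Lemma 4, and take the $Y$ part of its image under $\mathrm{dec}$. Fixing everything except $x$ defines a random map $F$. A parity of signs is the sign of a product, where zeros are avoided by replacing each integer polynomial $g$ with $2g+1$. So $F$ is $D$-simple after enlarging $D$.

By Lemmas 3 and 4, the laws of $(x,F(x))$ and $\mathrm{dec}(\tilde Z)$ are within Wasserstein distance
$$bn\big(\eta+\kappa+2\alpha+e^{-T/4}+\sqrt{TL\kappa}\big).$$
Take $\omega=1/2$, and choose $\alpha$, $T$, $\kappa$, and $\eta$ in this order. This proves (a).

For (b), apply (a) with an accuracy $\varepsilon'$ that is a small power of $1/2$. Consider the circuit $x\mapsto F(x+e)+e'$, where $e$ and $e'$ are independent flips of rate $\varepsilon'$. Averaged over $F$, its input-output law is that of $(x,F(x))$ convolved with such flips.

By (F3), the quantum law has relative entropy at most $\zeta n$ from this law, where $\zeta\to0$ as $\varepsilon'\to0$. Let $\bar S$ be the mean score of the circuit. Data processing for the event $R=1$ gives
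$$S(\mathcal M_Q)\ln(1/\bar S)\le\zeta n+\ln2 .$$
Hence $\bar S\ge e^{-2\zeta n}/4\ge2^{-\varepsilon n}$ for small $\varepsilon'$ and large $n$. Some fixed $F$ achieves at least the mean, and the resulting circuit has polynomial size. ∎

## S3. Simulation under noise

### A. Decomposing a box

**Lemma 6 (Decomposition).** *For every $C\ge1$, every box $P$ is a finite mixture $\sum_jw_j\nu_j$ of $\mathrm{AT}(C)$ laws whose label $J$ satisfies $I(J;X)\le n\ell/C$.*

*Proof.* Put $\mathcal G(\mu)=H_\mu(Z)-C\sum_iH_\mu(Z_i\mid Z^{\{i\}})$. Choose a finite decomposition of $P$, with positive weights, that minimizes $\sum_jw_j\mathcal G(\nu_j)$. A minimizer exists because the convex hull of the graph of $\mathcal G$ is compact. Comparison with the trivial decomposition gives
$$C\sum_iI(J;Z_i\mid Z^{\{i\}})\le I(J;Z)\le n\ell .$$
Since $P$ is a box,
$$H(X\mid J)\ge\sum_iH(X_i\mid Z^{\{i\}},J)\ge n\ln2-\sum_iI(J;Z_i\mid Z^{\{i\}}).$$
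This proves the bound on $I(J;X)$.

By minimality, every further splitting of a component $\nu$ by a label $\lambda$ satisfies
$$I(\lambda;Z)\le C\sum_i\big[I(\lambda;Z)-I(\lambda;Z^{\{i\}})\big].$$
Given $\mu\ll\nu$, write $\nu=u\mu+(1-u)\mu'$ for small $u>0$. For the corresponding binary label, $I(\lambda;Z^E)=u\,\mathrm{KL}(\mu^E\|\nu^E)+O(u^2)$. Dividing by $u$ and letting $u\to0$ gives $\mathrm{AT}(C)$. ∎

### B. Approximating the components

**Lemma 7 (Reference distributions).** *For every $C$ and $\eta>0$, there is a family $\mathcal Q$ of $\exp(n^{O(1)})$ fully supported laws on $A^n$ such that every $\mathrm{AT}(C)$ law $\nu$ has $\mathrm{KL}(\nu\|Q)\le\eta n$ for some $Q\in\mathcal Q$.*

*Proof.* Run the process with $P=\nu$. We show that at some time it has nearly forgotten $Z_0$. Put
$$I_t(s)=\mathbb EI\big(Z_0;Z_t^{E(s)}\big),\qquad g_t(s)=\sum_i\mathbb EH\big(Z_{t,i}\mid Z_t^{E(s)\cup i},Z_0\big).$$
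Then $g_t$ is nondecreasing, $g_t\le h_t$, and $-I_t'=e^{-s}(h_t-g_t)$. Write $\langle f\rangle_u$ for the normalized average of $f$ over $[0,u]$ with weight $e^{-s}$. If $f$ is nondecreasing, this average is nondecreasing in $u$. Since $a\le La\le\omega$,
$$\langle h_t-g_t\rangle_\omega\le\big[h_t(\omega)-\langle h_t\rangle_a\big]+\langle h_t-g_t\rangle_{La}. \tag{4}$$
We bound both terms on average.

First, $Z_0\to V_t\to Z_{t+1}$ is a Markov chain, so $I_{t+1}(0)\le\mathbb EI_t(La)$. Summing over $t$ and using $I_0(0)\le n\ell$ gives
$$\sum_t\mathbb E\big[a\,\langle h_t-g_t\rangle_{La}\big]\le2n\ell/L. \tag{5}$$

Second, (F1) gives $|H_{t+1}(s)-\mathbb EH_t(s+a)|\le\mathbb EH(\Delta_t)$. Hence $\sum_t\mathbb E[H_t(s)-H_t(s+a)]$ is within $\kappa n$ of $H_0(s)-H_\tau(s)$. Subtract the case $s=0$ from the case $s=\omega$. Using $H_0(\omega)\le H_0(0)$ and $H_\tau(0)-H_\tau(\omega)\le\omega n\ell$, we get
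$$\sum_t\mathbb E\int_0^ae^{-s}\big[e^{-\omega}h_t(\omega+s)-h_t(s)\big]ds\le(\omega\ell+2\kappa)n .$$
Now $e^{-\omega}h_t(\omega+s)\ge h_t(\omega)-\omega n\ell$ and $\tau\bar a=\alpha<1$. Therefore
$$\sum_t\mathbb E\big[a\,\big(h_t(\omega)-\langle h_t\rangle_a\big)\big]\le4(\omega\ell+\kappa)n. \tag{6}$$

Multiply (4) by $a$, average, and sum over $t$. By (5) and (6), some $t$ has
$$\langle h_t-g_t\rangle_\omega\le n\big[4(\omega\ell+\kappa)/\alpha+2\ell/T\big].$$

For this $t$, take $\tilde Z\sim\nu$ from Lemma 3 and put $\tilde I(s)=\mathbb EI(Z_0;\tilde Z^{K_t\cup E(s)})$. By (F1), $|\tilde I(s)-I_t(s)|\le\kappa n$. Lemma 1, applied to $\nu^{K_t}$ and the conditional laws given $Z_0$, gives $\tilde I(\omega)\le e^{-\omega/C}\tilde I(0)$. Thus
$$\frac{\omega}{2C}\,\tilde I(0)\le\tilde I(0)-\tilde I(\omega)\le\omega\langle h_t-g_t\rangle_\omega+2\kappa n .$$
Restoring the sites of $K_t$ costs at most $\alpha\ell n$ on average, so
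$$\frac1n\,\mathbb EI(Z_0;\tilde Z)\le\alpha\ell+C\Big[\frac{8(\omega\ell+\kappa)}\alpha+\frac{4\ell}T+\frac{4\kappa}\omega\Big].$$
Choosing $\alpha$, $T$, $\omega$, and $\kappa$ in this order makes the right side arbitrarily small.

By (F4), $\mathrm{law}(\tilde Z\mid Z_0)$ is then close to $\nu$ on average, in the distance $W/n$. By Lemmas 3 and 4, it is also close on average to the image of $\tau rn$ uniform bits under a $D$-simple map. Fixing a good schedule and a good value of $Z_0$ shows that $\nu$ is as close as we wish to one such image.

There are $\exp(n^{O(1)})$ such maps, and their parameters $\tau$, $r$, and $D$ do not depend on $\nu$. Convolving their images with weak bit flips and applying (F3) gives $\mathcal Q$. ∎

### C. The action of noise

Fix $\delta\in(0,1)$, and write $\mathcal N=\mathcal N_\delta$ and $\hat\nu=\mathcal N\nu$. Define the contraction
$$\mathcal K_\nu:L^2(\nu)\to L^2(\hat\nu),\qquad\mathcal K_\nu f=\mathcal N(f\nu)/\hat\nu .$$

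**Lemma 8 (Few large singular values).** *For every $C$ and $\eta>0$, there is an $m$, independent of $n$, such that every $\mathrm{AT}(C)$ law satisfies $\mathrm{Tr}(\mathcal K_\nu^*\mathcal K_\nu)^m\le e^{\eta n}$.*

*Proof.* Lemma 1 and data processing give $\mathrm{KL}(\mathcal N\mu\|\hat\nu)\le(1-c)\,\mathrm{KL}(\mu\|\nu)$, where $1-c=(1-\delta)^{1/C}$. We need a version that tolerates a perturbed channel. For any pair $(z,w)$ with $z\sim\mu\ll\nu$, put $u=\mathbb E\,\mathrm{KL}(\mathrm{law}(w\mid z)\|\mathcal N(\cdot\mid z))$. We claim that
$$\mathrm{KL}(\mathrm{law}(w)\|\hat\nu)\le(1-c)\,\mathrm{KL}(\mu\|\nu)+O(n^{3/4}u^{1/4}). \tag{7}$$
Indeed, (F4) couples $w$ with $\tilde w\sim\mathcal N(\cdot\mid z)$ at expected distance at most $\min(n,\sqrt{nu})$. The left side of (7) equals $-H(w)-\mathbb E\ln\hat\nu(w)$. When $w$ is replaced by $\tilde w$, the change in entropy is bounded by (F1). Also, $\ln\hat\nu$ changes by at most $\ln(|A|/\delta)$ per changed site. This proves (7).

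The operator $\mathcal K_\nu^*\mathcal K_\nu$ is the Markov kernel that applies $\mathcal N$ and then the posterior $\mathcal N^*(z\mid w)=\nu(z)\mathcal N(w\mid z)/\hat\nu(w)$. The trace in the lemma is therefore
$$\Xi=\sum\prod_{j=1}^m\mathcal N(w_j\mid z_j)\,\mathcal N^*(z_{j+1}\mid w_j)\ge1,$$
where the sum is over closed paths, with $z_{m+1}=z_1$. Draw a closed path with probability proportional to its weight.

Let $u_j$ be the mean relative entropy of the law of $w_j$, given the preceding path, from $\mathcal N(\cdot\mid z_j)$. Define $v_j$ in the same way for $z_{j+1}$ and $\mathcal N^*(\cdot\mid w_j)$. The chain rule gives
$$\sum_j(u_j+v_j)=H(z_1)-\ln\Xi\le n\ell .$$
Put $\chi_j=\mathbb E\,\mathrm{KL}(\mathrm{law}(z_j\mid z_1)\|\nu)$. Apply (7) given $z_1$, and then the chain rule and data processing to the pair $(w_j,z_{j+1})$. With convexity, this yields
$$\chi_{j+1}\le(1-c)\chi_j+O(n^{3/4}u_j^{1/4})+v_j .$$
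Sum over $j$ and use $\chi_{m+1}=\chi_1<\infty$. It follows that some $j\le m$ has $\chi_j=O(nm^{-1/4})$.

Let $\varphi_t$ be the density, relative to $\nu\otimes\nu$, of two states of the stationary chain that are $t$ steps apart. The pair $(z_1,z_j)$ has density $\varphi_{j-1}\varphi_{m-j+1}/\Xi$. Let $\chi$ be its relative entropy from $\nu\otimes\nu$. Every density $\varphi$ satisfies $\mathbb E\ln\varphi(z_1,z_j)\le\chi$. Hence $\chi\le2\chi-\ln\Xi$, that is, $\ln\Xi\le\chi$.

By cyclic symmetry, $z_1$ and $z_j$ have the same law. Convexity then gives
$$\ln\Xi\le\chi=\chi_j+\mathrm{KL}(\mathrm{law}(z_1)\|\nu)\le2\chi_j=O(nm^{-1/4}).$$
Take $m$ large. ∎

**Lemma 9 (A subexponential description).** *Fix $C$ and $\varepsilon,\eta>0$. For large $n$, there is a set of at most $\exp(e^{\eta n})$ probability distributions such that, for every $\mathrm{AT}(C)$ law $\nu$, one of them is within $\ell^1$ distance $\varepsilon$ of $\mathcal N\nu$.*

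*Proof.* We may assume $\varepsilon<1/2$, and it suffices to obtain distance $10\varepsilon$. Take $m$ from Lemma 8 with exponent $\eta/2$. Then take $\mathcal Q$ from Lemma 7 with an accuracy $\eta_1$ to be chosen.

Fix $Q\in\mathcal Q$, and let $\mathcal C$ be the class of $\mathrm{AT}(C)$ laws with $\mathrm{KL}(\nu\|Q)\le\eta_1n$. Put
$$M=e^{(\eta_1n+1)/\varepsilon},\qquad\Omega_\nu=\{z:\varepsilon Q(z)\le\nu(z)\le MQ(z)\}.$$
Since $\mathbb E_\nu\ln^+(\nu/Q)\le\mathrm{KL}(\nu\|Q)+1$, Markov's inequality gives $\nu(\Omega_\nu)\ge1-2\varepsilon$ for $\nu\in\mathcal C$.

Choose $\nu_1,\nu_2,\dots\in\mathcal C$ greedily, requiring that $\Omega_{\nu_j}$ has $\nu_j$-mass above $\varepsilon$ outside the earlier sets. Each choice covers new $Q$-mass above $\varepsilon/M$. So the procedure stops after at most $M/\varepsilon$ steps.

Every $\nu\in\mathcal C$ then has mass at least $1-3\varepsilon$ on $\Omega_\nu\cap\bigcup_j\Omega_{\nu_j}$. Its restriction to this set can be written as $\sum_jf_j\nu_j$ with $0\le f_j\le M/\varepsilon$.

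We have $\mathcal N(f_j\nu_j)=(\mathcal K_{\nu_j}f_j)\,\hat\nu_j$. Discard from each $\mathcal K_{\nu_j}$ the singular values below $\theta=\varepsilon^3/M^2$. This changes each term by at most $\theta M/\varepsilon$ in $\ell^1$, and their sum by at most $\varepsilon$. Thus $\mathcal N\nu$ is within $4\varepsilon$ of a linear space that depends only on $Q$. By Lemma 8, the dimension of this space is at most
$$(M/\varepsilon)\,\theta^{-2m}e^{\eta n/2}\le e^{2\eta n/3},$$
provided $\eta_1$ is small and $n$ is large.

The ball of radius 3 in this space has an $\varepsilon$-net of size $(1+6/\varepsilon)^{\dim}$. Take the union of these nets over $\mathcal Q$. Every $\mathcal N\nu$ is within $5\varepsilon$ of a net point. Replacing each net point by a nearest probability distribution at most doubles this distance. ∎

### D. Proof of Theorem 2

Take $P$ and $\delta$ from Lemma 2, and choose $C\ge\max(1,4\ell/\varepsilon^2)$. Decompose $P$ by Lemma 6 and put $\mu_j=\mathcal N\nu_j$. Let $\phi_j$ be the density of the $X$-marginal of $\mu_j$ relative to the uniform law. Then $\sum_jw_j\phi_j=1$, and data processing gives
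$$\sum_jw_j\,\mathbb E_x[\phi_j\ln\phi_j]\le n\ell/C .$$

Put $M=e^{(n\ell/C+1)/\varepsilon}$ and $N=\lceil M/\varepsilon^2\rceil$, and draw labels $j_1,\dots,j_N$ independently from $w$. By Markov's inequality, the part of $\phi_j$ where $\phi_j>M$ has average mass at most $\varepsilon$. The remaining part has average second moment at most $M$. Therefore
$$\mathbb E\,\mathbb E_x\Big|\frac1N\sum_l\phi_{j_l}(x)-1\Big|\le2\varepsilon+\sqrt{M/N}\le3\varepsilon .$$

Replace each $\mu_{j_l}$ by an approximation from Lemma 9, with $\eta=\varepsilon/4$, and let $\bar\mu$ be the average of these approximations. On input $x$, the classical model samples $Z$ from $\bar\mu(\cdot\mid X=x)$, or picks any $Z$ with $X=x$ if this is undefined. It outputs $Y+e$ as in Lemma 2(b).

The law of this $Z$ differs from $\bar\mu$ only in having a uniform $X$-marginal. So the expected $\ell^1$ distance between them is at most $4\varepsilon$. Also, $\mathbb E\bar\mu$ is within $\varepsilon$ of $\mathcal NP$. By Lemma 2(b), the mixture of these classical models is within $\ell^1$ distance $5\varepsilon$ of the law of $(x,\mathcal M_Q^p(x))$.

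Each model is specified by the sets $\Lambda_i$ and by $N$ indices into a fixed set. This takes $O(n\log n+Ne^{\varepsilon n/4})=O(e^{\varepsilon n/2})$ bits, which is at most $2^{\varepsilon n}$ for large $n$. Rescaling $\varepsilon$ proves the first claim. The claim about scores follows by averaging. ∎

## S4. Proof of Theorem 3

**The model.** Use $m$ blocks, each consisting of $r$ pairs of qubits, with $2rm\le n$. Ignore any remaining positions. Each block has its own uniformly random function $f:\{0,1\}^r\to\{0,1\}$. The first and second qubits of its pairs start in the state
$$2^{-r/2}\sum_u(-1)^{f(u)}|u\rangle\otimes\frac{|0^r\rangle+|1^r\rangle}{\sqrt2}.$$
Let $s_i$ be the first input bit of pair $i$. The gate applies a CNOT from the second qubit to the first if $s_i=1$, and then a Hadamard to the second qubit. Before the Hadamards, the state is proportional to
$$\sum_u|u\rangle\big[(-1)^{f(u)}|0^r\rangle+(-1)^{f(u+s)}|1^r\rangle\big].$$
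The outputs $(u,v)$ therefore have $u$ uniform and $|v|\equiv f(u)+f(u+s)\pmod2$.

**The task.** Give each block the sign $(-1)^{|v|+f(u)+f(u+s)}$, computed from the reported outputs. Put $\beta=(1-2p)^{2r}$ and $m=\lceil32/\beta^2\rceil$. A translation is valid if the signs sum to at least $\beta m/2$.

**Quantum score.** Suppose noise adds $e$ to $u$ and $e'$ to $v$. The sign becomes $(-1)^{|e'|}$ times a parity of values of $f$. The mean of this parity over $f$ is 0 or 1, and it is 1 when $e=0$. Each sign thus has mean at least $(1-2p)^r(1-p)^r\ge\beta$.

The blocks are independent, so Hoeffding's inequality bounds the mean failure probability by $e^{-\beta^2m/8}\le e^{-4}$. By Markov's inequality, $S(\mathcal M_Q^p)\ge0.9$ with probability above $0.8$ over the functions.

**Classical score.** Fix one classical model, and draw $N=\lfloor\sqrt{2^r/m}/12\rfloor$ independent input-output pairs from it. These are independent of the functions. In each block, a sample touches the two points $u$ and $u+s$.

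Call a sample *fresh* if, in every block, $s\ne0$ and at least one of its two points was not touched by an earlier sample. If a sample is not fresh, then in some block $s$ lies in a set of at most $4N^2$ values determined by the earlier samples. This has conditional probability at most $4mN^22^{-r}\le1/36$.

For a fresh sample, the signs are independent and uniform, even given the earlier samples and their validity. Each sample is therefore valid with conditional probability at most $1/36+e^{-4}<1/20$. Hence $\mathbb E_fS^N\le20^{-N}$, and so $\Pr_f[S\ge0.1]\le2^{-N}$.

If $d\le N-1$, a union bound shows that all $2^d$ classical models score below $0.1$ with probability at least $1/2$. Some choice of the functions then satisfies both the quantum and the classical claim.

**Parameters.** For $p=0$, we have $m=32$. Taking $r=\lfloor n/64\rfloor$ gives $N=2^{\Omega(n)}$.

For $0<p\le1/100$, take $r=\lfloor\ln n/(18p)\rfloor$. Then $\beta^{-2}\le e^{9pr}\le\sqrt n$, so $m\le33\sqrt n$ and $2rm\le n$ for large $n$. Finally, $N=\Omega(n^{\ln2/(36p)-1/4})$, which exceeds $n^{1/(100p)}+1$ for large $n$. ∎

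## References

[1] S. Bravyi, D. Gosset, and R. König, Quantum advantage with shallow circuits, Science **362**, 308 (2018).

[2] S. Bravyi, D. Gosset, R. König, and M. Tomamichel, Quantum advantage with noisy shallow circuits, Nat. Phys. **16**, 1040 (2020).

[3] H. Zhao and D.-L. Deng, Entanglement-induced provable and robust quantum learning advantages, arXiv:2410.03094.

[4] S. Aaronson, Limitations of quantum advice and one-way communication, Theory Comput. **1**, 1 (2005).

[5] Z. Bar-Yossef, T. S. Jayram, and I. Kerenidis, Exponential separation of quantum and classical one-way communication complexity, STOC (2004).

[6] S. Aaronson, H. Buhrman, and W. Kretschmer, A qubit, a coin, and an advice string walk into a relational problem, arXiv:2302.10332.

[7] W. Kretschmer et al., Demonstrating an unconditional separation between quantum and classical information resources, arXiv:2509.07255.

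[8] D. Aharonov, X. Gao, Z. Landau, Y. Liu, and U. Vazirani, A polynomial-time classical algorithm for noisy random circuit sampling, STOC (2023).

[9] R. König and M. Tomamichel, Parallel classical simulation of noisy shallow circuits: no quantum advantage in 1D, arXiv:2609.39448.

[10] W. Li, Q. Ye, and D.-L. Deng, Absence and presence of noise-robust quantum learning advantage, arXiv:2612.11662.

[11] J. Nelson, J. Rajakumar, C. Yin, Y. F. Zhang, and M. J. Gullans, A polynomial-time classical sampler for noisy quantum circuits from statistical mechanics, arXiv:2610.00548.

[12] A. Bene Watts, R. Kothari, L. Schaeffer, and A. Tal, Exponential separation between shallow quantum circuits and unbounded fan-in shallow classical circuits, arXiv:1906.08890.

[13] S. Grewal and V. M. Kumar, Improved circuit lower bounds and quantum-classical separations, arXiv:2408.16406.

[14] J. Slote, Parity vs. AC0 with simple quantum preprocessing, arXiv:2311.13679.

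[15] A. Montanari, Estimating random variables from random sparse observations, Eur. Trans. Telecommun. **19**, 385 (2008); P. Raghavendra and N. Tan, Approximating CSPs with global cardinality constraints using SDP hierarchies, SODA (2012).

[16] N. Anari, R. Gao, and A. Rubinstein, Parallel sampling via counting, STOC (2024).

[17] A. Klivans, R. O'Donnell, and R. Servedio, Learning intersections and thresholds of halfspaces, J. Comput. Syst. Sci. **68**, 808 (2004).

[18] P. Caputo, G. Menz, and P. Tetali, Approximate tensorization of entropy at high temperature, arXiv:1405.0608.

[19] T. Austin, Measure concentration and the weak Pinsker property, Publ. Math. IHÉS **128**, 1 (2018).

[20] V. Anantharam, A. Gohari, S. Kamath, and C. Nair, On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover, arXiv:1304.6133.

[21] S. Arora, B. Barak, and D. Steurer, Subexponential algorithms for unique games and related problems, FOCS (2010).

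[22] T. S. Han and S. Verdú, Approximation theory of output statistics, IEEE Trans. Inf. Theory **39**, 752 (1993).

[23] K. Marton, A simple proof of the blowing-up lemma, IEEE Trans. Inf. Theory **32**, 445 (1986); S. Bobkov and F. Götze, Exponential integrability and transportation cost related to logarithmic Sobolev inequalities, J. Funct. Anal. **163**, 1 (1999); S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities* (Oxford, 2013), Chs. 4, 6, and 8.
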